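\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Discrete stable distributions: a short proof for indices up to two and a counterexample beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count distribution is discrete stable if a sum of suitably thinned copies reproduces it up to a Poisson translation. A classification of these distributions was stated by Townes and, independently, by Aldridge. Here we give a short, self-contained proof of Townes's theorem over its whole parameter range, with index $\alpha\in(0,2]$. Two differentiations turn the stability relation into Cauchy's functional equation, and the parameter constraints follow because a generating function is nondecreasing and convex. The theorem also asserts that there are no further distributions with $\alpha>2$. We show that this assertion is false: they exist for every non-integer $\alpha>2$, though for no integer $\alpha>2$. Among infinitely divisible count distributions, the original classification holds with no restriction on the index.
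\end{abstract}

\tableofcontents

\section{Introduction}

A stable distribution is one whose shape survives the addition of independent copies, with only the location and scale changing. Neither rescaling nor an arbitrary shift preserves $\mathbb{N}_0=\{0,1,\ldots\}$, so a theory for counts needs substitutes for both. Binomial thinning was used as the substitute for scaling in \cite{svh1979}, which led to the strictly discrete stable distributions with index $\alpha\leq 1$. Townes \cite{townes} added Poisson translation \cite{jk2016} as the substitute for shifts. The main result of that paper (its Theorem 3.1) states that the resulting discrete stable distributions form an explicit three-parameter family with $\alpha\in(0,2]$, and identifies the strictly stable members. The same family was obtained independently by Aldridge \cite{aldridge}.

Both proofs take several pages and treat $\alpha=1$ separately. The one in \cite{townes} adapts the method of \cite{svh1979}. It absorbs the translation into a correction factor, derives a differential equation for the probability generating function (PGF) through a sequence of limits, and finds the constraints from moments and known facts about the Hermite distribution. The one in \cite{aldridge} starts from a definition by $n$-fold sums with unspecified constants. It argues that the distribution is compound Poisson, and then determines the thinning constants, the shifts and the PGF in turn.

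In this note we eliminate the translation instead of computing it. It enters the logarithm of the PGF linearly, so it vanishes after two differentiations. What is left is the equation $f(x)+f(y)=f(x+y)$ for a smooth function $f$, whatever the value of $\alpha$. The entire proof is in Sections \ref{sec:cauchy} and \ref{sec:main}, and it uses only calculus and power series. Solving the stability equation directly is a familiar strategy for real-valued stable laws \cite{pitman,ostaszewski}, and the smoothness of the PGF was already exploited in \cite{svh1979}. Our check that the constraints are sufficient is a condensed form of the compound Poisson representation in \cite{townes,aldridge}.

We prove every part of Townes's theorem except one, which is false. The definition in \cite{townes} admits any $\alpha>0$, and the theorem asserts that nothing new occurs for $\alpha>2$. However,
\[\exp\left(\tfrac{5}{24}(z-1)-\tfrac{1}{60}(1-z)^{5/2}\right)\]
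is the PGF of a discrete stable distribution with index $5/2$ (Proposition \ref{prop:example}). The bound $\alpha\leq2$ must therefore be a hypothesis, or be deduced from an added one such as infinite divisibility. Section \ref{sec:beyond}, on which the main proof does not depend, makes this correction and determines which indices above two occur.

\section{Preliminaries}

By a count variable we mean a random variable with values in $\mathbb{N}_0$. The ``coefficients'' of a function are its Taylor coefficients at $z=0$. We set $0\log 0=0$.

\subsection{Generating functions}

\begin{definition}
The PGF of a count variable $X$ is $G(z)=\E[z^X]$. Its \textit{R-function} \cite{svh2003} is $r(z)=G'(z)/G(z)$.
\end{definition}
Every PGF is continuous on $[0,1]$, positive on $(0,1]$, and smooth with nonnegative derivatives on $[0,1)$. Hence
\[\psi(s)=\log G(1-s),\qquad 0\leq s<1,\]
is smooth on $(0,1)$ and tends to $0$ as $s\downarrow0$. In the other direction, suppose $G$ is analytic on $|z|<1$ and $G(z)\to1$ as $z\uparrow1$. Then $G$ is a PGF as soon as its coefficients are nonnegative, since they sum to one by monotone convergence. We keep the notation $r=G'/G$ for such candidate PGFs.

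\subsection{Thinning and translation}

\begin{definition}\cite{svh1979,jk2016}
Let $X$ have PGF $G$. For $a\in[0,1]$, the \textit{thinning} $a\circ X$ has PGF $G(1-a(1-z))$. For $\mu\in\mathbb{R}$, the \textit{Poisson translation} $X\oplus\mu$ has PGF $G(z)e^{\mu(z-1)}$, whenever this function is a PGF.
\end{definition}
The two operations replace $\psi(s)$ by $\psi(as)$ and by $\psi(s)-\mu s$, respectively.

\section{Discrete stable distributions}

\subsection{The stability relation}

\begin{definition}\cite{townes}
\label{def:ds}
Let $\alpha>0$ and let $X_1,X_2$ be independent copies of a count variable $X$. We call $X$ \textit{discrete stable with index} $\alpha$ if, whenever $a,b\in(0,1)$ satisfy $a^\alpha+b^\alpha=1$, there is a real $\mu=\mu(a,b)$ with
\[a\circ X_1+b\circ X_2\overset{d}{=}X\oplus\mu,\]
the two thinnings being independent. We call $X$ \textit{strictly discrete stable} if this holds for some index with $\mu$ identically zero.
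\end{definition}
In \cite{townes} the pair $(a,b)$ is written $(\rho,(1-\rho^\alpha)^{1/\alpha})$. The wording there could be read as requiring the relation for all $\alpha$ at once, but this would leave only the Poisson distributions (see Equation \ref{eq:second} below). As in the proofs of that paper, we hold $\alpha$ fixed.

In terms of $\psi$, the relation is equivalent to
\begin{equation}
\label{eq:stab}
\psi(as)+\psi(bs)=\psi(s)-\mu s,\qquad 0<s<1.
\end{equation}
The existence of $X\oplus\mu$ needs no separate check, because Equation \ref{eq:stab} exhibits $G(z)e^{\mu(z-1)}$ as a product of two PGFs.

\subsection{Stability as Cauchy's equation}
\label{sec:cauchy}

For $\alpha>0$ and $\gamma,\delta\in\mathbb{R}$, define
\begin{equation}
\label{eq:pgf}
G_{\alpha,\gamma,\delta}(z)=
\begin{cases}
\exp\big(\delta(z-1)+\gamma(1-z)^\alpha\big) & \alpha\neq1\\
\exp\big(\delta(z-1)+\gamma(1-z)\log(1-z)\big) & \alpha=1.
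\end{cases}
\end{equation}

\begin{proposition}
\label{prop:form}
Let $\alpha>0$. A count variable is discrete stable with index $\alpha$ if and only if its PGF is $G_{\alpha,\gamma,\delta}$ for some $\gamma,\delta\in\mathbb{R}$.
\end{proposition}
\begin{proof}
If the PGF has this form, substitution gives Equation \ref{eq:stab} with
\begin{equation}
\label{eq:mu}
\mu=
\begin{cases}
\delta(a+b-1) & \alpha\neq1\\
-\gamma(a\log a+b\log b) & \alpha=1.
\end{cases}
\end{equation}
Conversely, differentiate Equation \ref{eq:stab} twice in $s$ and multiply by $s^2$:
\[(as)^2\psi''(as)+(bs)^2\psi''(bs)=s^2\psi''(s).\]
Define a smooth function $f$ on $(0,1)$ by $f(s^\alpha)=s^2\psi''(s)$. Given $x,y>0$ with $x+y<1$, choose $s^\alpha=x+y$ and $a^\alpha=x/(x+y)$ to obtain
\[f(x)+f(y)=f(x+y).\]
Then $f'(x)=f'(x+y)$, so $f$ is affine, and additivity forces $f(x)=cx$ for a constant $c$. That is,
\begin{equation}
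\label{eq:second}
\psi''(s)=cs^{\alpha-2}.
\end{equation}
Integrating twice and using $\psi(0+)=0$ gives Equation \ref{eq:pgf}.
\end{proof}

\subsection{Classification for indices up to two}
\label{sec:main}

\begin{theorem}(Theorem 3.1 of \cite{townes}, with the range of the index as a hypothesis)
\label{thm:main}
A function is the PGF of a discrete stable distribution with an index in $(0,2]$ if and only if it equals $G_{\alpha,\gamma,\delta}$, where $\alpha\in(0,2]$,
\begin{equation}
\label{eq:constr}
\delta\geq\alpha\gamma,\qquad\text{and}\qquad
\gamma
\begin{cases}
<0 & \alpha\in(0,1)\\
\geq0 & \alpha=1\\
>0 & \alpha\in(1,2].
\end{cases}
\end{equation}
The strictly discrete stable members of this family are exactly those with $\alpha<1$ and $\delta=0$, and those with $\alpha=1$ and $\gamma=0$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:form}, the first claim amounts to deciding when $G=G_{\alpha,\gamma,\delta}$ is a PGF. For every $\alpha$,
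\begin{equation}
\label{eq:r}
r(0)=\delta-\alpha\gamma,\qquad r'(z)=c(1-z)^{\alpha-2},
\end{equation}
where $c=\alpha(\alpha-1)\gamma$ if $\alpha\neq1$ and $c=\gamma$ if $\alpha=1$. When $\gamma=0$ the function $G$ does not depend on $\alpha$, and it is listed under $\alpha=1$. With this convention, Equation \ref{eq:constr} says precisely that $r(0)\geq0$ and $c\geq0$.

\textbf{Sufficiency.} Since $\alpha\leq2$, the binomial series of $(1-z)^{\alpha-2}$ has nonnegative coefficients. If $r(0)\geq0$ and $c\geq0$, the same is true of $r$, and hence of $G(z)=G(0)\exp\int_0^z r$. So $G$ is a PGF.

\textbf{Necessity.} If $G$ is a PGF then $r\geq0$ on $[0,1)$, and in particular $r(0)\geq0$. Suppose $c<0$. Then $r$ decreases, so
\[0\leq G''(z)/G(z)=r(z)^2+r'(z)\leq r(0)^2+c(1-z)^{\alpha-2}.\]
For $\alpha<2$ this fails as $z\uparrow1$. For $\alpha=2$ the function $G$ is entire with nonnegative coefficients, so $r(z)=r(0)+cz$ is nonnegative for all $z>0$, which also fails.

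\textbf{Strictness.} If $\gamma=0$ then $\alpha=1$ and Equation \ref{eq:mu} gives $\mu=0$. If $\gamma\neq0$ then $c\neq0$, so the index is unique by Equation \ref{eq:second}. Since $a+b\neq1$ for $\alpha\neq1$, and $a\log a+b\log b<0$, Equation \ref{eq:mu} gives $\mu=0$ exactly when $\alpha\neq1$ and $\delta=0$. Equation \ref{eq:constr} allows this only for $\alpha<1$.
\end{proof}

As observed in \cite{townes}, these are the mixed Poisson-stable distributions: $G_{\alpha,\gamma,\delta}(1-t)$ is the Laplace transform of a stable law that is maximally skewed to the right.

\section{Indices above two and infinite divisibility}
\label{sec:beyond}

\subsection{A discrete stable distribution with index 5/2}

For $\alpha>2$ and $\gamma\neq0$, the R-function has a negative coefficient. To show that $G$ can still be a PGF, we use a higher derivative in place of $G'$.

\begin{lemma}
\label{lem:rec}
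Write $G=G_{\alpha,\gamma,\delta}=\sum_n p_nz^n$ and let $m\geq1$. If $p_0,\ldots,p_{m-1}$ and all coefficients of $G^{(m)}/G$ are nonnegative, then $G$ is a PGF.
\end{lemma}
\begin{proof}
If $G^{(m)}/G=\sum_k B_kz^k$, then $\frac{(n+m)!}{n!}\,p_{n+m}=\sum_{k=0}^n B_kp_{n-k}$. By induction, every $p_n$ is nonnegative.
\end{proof}

\begin{proposition}
\label{prop:example}
The function $G(z)=\exp\big(\tfrac{5}{24}(z-1)-\tfrac1{60}(1-z)^{5/2}\big)$ is the PGF of a distribution that is discrete stable with index $5/2$ and with no other index.
\end{proposition}
\begin{proof}
Here $r(z)=\big(5+(1-z)^{3/2}\big)/24$, so $p_0>0$ and $p_1=p_0/4>0$. From $G''/G=r^2+r'$,
\begin{align*}
576\,\frac{G''(z)}{G(z)}&=25+(1-z)^3+10(1-z)^{3/2}-36(1-z)^{1/2}\\
&=0+0\,z+\tfrac{45}{4}z^2+\tfrac{15}{8}z^3+\cdots
\end{align*}
Only the two fractional powers contribute to the remaining terms, and both $(1-z)^{3/2}$ and $-(1-z)^{1/2}$ have positive coefficients from $z^2$ onward. Thus $G$ is a PGF by Lemma \ref{lem:rec}. It is discrete stable by Proposition \ref{prop:form}, and the index is unique by Equation \ref{eq:second}.
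\end{proof}

The appendix of \cite{townes} rules out $\alpha>2$ by inferring from the equality of mean and variance that the distribution is Poisson. This inference is not valid, and the example has mean and variance both equal to $5/24$.

The example also satisfies Definition 1.3 of \cite{aldridge}, namely $a_n\circ(X_1+\cdots+X_n)\overset{d}{=}X\oplus b_n$, with $a_n=n^{-2/5}$ and $b_n=\frac5{24}(n^{3/5}-1)$. It therefore contradicts Theorem 1.7 there as well. Lemma 4.1 of that paper deduces infinite divisibility by splitting $X$ into $n$ copies of $(a_n\circ X)\oplus(-b_n/n)$, but this negative translation need not exist. These comments refer to the September 2025 arXiv versions of both papers.

\subsection{Infinite divisibility restores the bound}

A PGF is \textit{discretely infinitely divisible} (DID) if it is the $n$th power of a PGF for every $n\geq1$. We use the classical compound Poisson criterion in the following form.

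\begin{lemma}(\cite{feller}, Section XII.2; see also \cite{svh2003})
\label{lem:did}
A PGF with $G(0)>0$ is DID if and only if its R-function has nonnegative coefficients.
\end{lemma}

\begin{corollary}
\label{cor:did}
Let $X$ be discrete stable with any index $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item $X$ belongs to the family of Theorem \ref{thm:main} if and only if it is DID.
\item If $X$ is strictly discrete stable, it belongs to that family.
\end{enumerate}
\end{corollary}
\begin{proof}
We saw that members of the family have R-functions with nonnegative coefficients, so they are DID. If $X$ is outside the family, its PGF is $G_{\alpha,\gamma,\delta}$ with $\alpha>2$ and $\gamma\neq0$. Then $r'(z)=c-c(\alpha-2)z+\cdots$ has coefficients of both signs, so $X$ is not DID. Also $\delta=\E[X]>0$, because $X$ is not identically zero. The index is unique and Equation \ref{eq:mu} gives $\mu\neq0$, so $X$ is not strictly discrete stable.
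\end{proof}

In particular, the description of strict stability in Theorem \ref{thm:main}, which goes back to \cite{svh1979}, needs no restriction on the index.

\subsection{The remaining discrete stable distributions}

\begin{theorem}
\label{thm:beyond}
Let $\alpha>2$, $\gamma\neq0$ and $m=\lceil\alpha\rceil$. Then $G_{\alpha,\gamma,\delta}$ is a PGF for some $\delta$ if and only if $\alpha$ is not an integer and $(-1)^m\gamma>0$. In that case the admissible values of $\delta$ form an interval $[\delta_*,\infty)$, where $\delta_*=\delta_*(\alpha,\gamma)>0$.
\end{theorem}
Appendix \ref{sec:app} contains the proof. By Proposition \ref{prop:form}, Theorems \ref{thm:main} and \ref{thm:beyond} together account for every distribution satisfying Definition \ref{def:ds}.

\section{Discussion}

We have shown that discrete stability with index $\alpha$ is the single condition $r'(z)=c(1-z)^{\alpha-2}$. For $\alpha\leq2$ the constraints reduce to $r(0)\geq0$ and $c\geq0$. The logarithm at $\alpha=1$, and the change in the sign of $\gamma$ there, appear only on integrating.

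On the real line, stability implies infinite divisibility because a shift can always be shared among the summands. A negative Poisson translation cannot always be shared in this way, and that leaves room for indices above two. The fact that the logarithm of a PGF can have negative coefficients beyond the constant term is old: examples where the logarithm is a polynomial are due to L\'evy \cite{levy}, and a general theory is developed in \cite{lps}. We have not determined the threshold $\delta_*(\alpha,\gamma)$. It would be of interest to find it, and to describe the domains of attraction of the distributions in Theorem \ref{thm:beyond}.

\begin{thebibliography}{10}

\bibitem{aldridge}
M. Aldridge. Discrete broadly stable distributions. arXiv:2509.12070, September 2025.

\bibitem{feller}
W. Feller. \textit{An Introduction to Probability Theory and Its Applications}, volume 1, third edition. Wiley, 1968.

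\bibitem{jk2016}
B. J{\o}rgensen and C. C. Kokonendji. Discrete dispersion models and their Tweedie asymptotics. \textit{AStA Advances in Statistical Analysis}, 100(1):43--78, 2016.

\bibitem{levy}
P. L\'evy. Sur les exponentielles de polyn\^omes et sur l'arithm\'etique des produits de lois de Poisson. \textit{Annales scientifiques de l'\'Ecole Normale Sup\'erieure}, 54:231--292, 1937.

\bibitem{lps}
A. Lindner, L. Pan and K. Sato. On quasi-infinitely divisible distributions. \textit{Transactions of the American Mathematical Society}, 370:8483--8520, 2018.

\bibitem{ostaszewski}
A. J. Ostaszewski. Stable laws and Beurling kernels. arXiv:1606.04307, 2016.

\bibitem{pitman}
E. J. G. Pitman and J. Pitman. A direct approach to the stable distributions. arXiv:1604.07350, 2016.

\bibitem{svh1979}
F. W. Steutel and K. van Harn. Discrete analogues of self-decomposability and stability. \textit{The Annals of Probability}, 7(5):893--899, 1979.

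\bibitem{svh2003}
F. W. Steutel and K. van Harn. \textit{Infinite Divisibility of Probability Distributions on the Real Line}. CRC Press, 2003.

\bibitem{townes}
F. W. Townes. Broadly discrete stable distributions. arXiv:2509.05497, September 2025.

\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:beyond}}
\label{sec:app}

Throughout, $G=G_{\alpha,\gamma,\delta}$ and $m=\lceil\alpha\rceil\geq3$.

\subsection{Case of non-integer index}

Put $s=1-z$ and $\theta=m-\alpha\in(0,1)$. Repeated differentiation of $G'=rG$ shows that $G^{(m)}/G$ is the sum of $r^{(m-1)}$ and a polynomial in $r,r',\ldots,r^{(m-2)}$. Every monomial of this polynomial has degree at least two, and the only one involving $r$ alone is $r^m$. Substituting
\[r=\delta-\alpha\gamma s^{\alpha-1},\qquad r^{(k-1)}=(-1)^k\gamma\,\alpha(\alpha-1)\cdots(\alpha-k+1)\,s^{\alpha-k}\quad(k\geq2)\]
gives
\begin{equation}
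\label{eq:B}
\frac{G^{(m)}(z)}{G(z)}=\delta^m+(-1)^m\gamma As^{-\theta}+\gamma\sum_{j=1}^J q_j(\gamma,\delta)s^{\beta_j}.
\end{equation}
Here $A=\alpha(\alpha-1)\cdots(\alpha-m+1)>0$. The exponents $\beta_j$ and the polynomials $q_j$ depend only on $\alpha$, and they satisfy $\beta_j>0$ and $q_j(0,0)=0$.

\textbf{Necessity.} If $G$ is a PGF, the left side of Equation \ref{eq:B} is nonnegative on $[0,1)$. Only the $s^{-\theta}$ term is unbounded as $s\downarrow0$, so $(-1)^m\gamma>0$.

\textbf{Sufficiency.} Let $(-1)^m\gamma>0$. The coefficient of $z^n$ in $s^{-\theta}$ is $1$ for $n=0$ and $\frac{\theta}{n}\prod_{k=1}^{n-1}(1+\theta/k)$ for $n\geq1$, so it is at least $\theta/(n+1)$. For $n\geq\beta>0$,
\[(n+1)\left|\binom{\beta}{n+1}\right|=(n-\beta)\left|\binom{\beta}{n}\right|\leq n\left|\binom{\beta}{n}\right|.\]
Hence the coefficient of $z^n$ in each $s^{\beta_j}$ is at most $K/(n+1)$ in absolute value, for a constant $K=K(\alpha)$. The coefficient of $z^n$ in Equation \ref{eq:B} is therefore at least
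\[\frac{|\gamma|}{n+1}\Big(A\theta-K\sum_{j=1}^J|q_j(\gamma,\delta)|\Big)\]
whenever $\delta\geq0$. Choose $\delta_0>0$ so small that the bracket is positive for $\delta=\delta_0$ and all $|\gamma|\leq\delta_0$.

With $\delta=\delta_0$, the coefficients $p_0,\ldots,p_{m-1}$ of $G$ are continuous in $\gamma$, and at $\gamma=0$ they are positive Poisson probabilities. By Lemma \ref{lem:rec}, $G_{\alpha,\gamma,\delta_0}$ is a PGF for all sufficiently small $\gamma$ of the required sign. For an arbitrary $\gamma$ of that sign, $G_{\alpha,\gamma,N\delta_0}=(G_{\alpha,\gamma/N,\delta_0})^N$ is then a PGF for large integers $N$.

\textbf{Range of $\delta$.} The set of admissible $\delta$ is closed, since each coefficient of $G$ is continuous in $\delta$. With any value it contains all larger ones, by adding an independent Poisson variable. It lies in $(0,\infty)$, because $\delta$ is the mean of a count variable that is not identically zero. So it equals $[\delta_*,\infty)$ with $\delta_*>0$.

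\subsection{Case of integer index}

Now $G(z)=\exp\big(\delta(z-1)+\eta(z-1)^m\big)$ is entire, with $\eta=(-1)^m\gamma\neq0$. Suppose its coefficients are nonnegative. Then $G$ is nondecreasing on $[0,\infty)$, which forces $\eta>0$. Moreover $|G(z)|\leq G(|z|)$ for all complex $z$. But with $\zeta=e^{2\pi i/m}$ and $R\to\infty$,
\[\log|G(R\zeta)|-\log G(R)=\eta m\Big(1-\cos\frac{2\pi}{m}\Big)R^{m-1}+O(R^{m-2}),\]
where the error term absorbs the contribution of $\delta$ because $m\geq3$. The right side is positive for large $R$, a contradiction. \qed

\end{document}
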